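# The Sample Complexity of Losses for Large Density Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary loss turns a classifier into an estimator of the density ratio $\beta=\mathrm dP/\mathrm dQ$, and it fixes the Bregman divergence in which that estimator is accurate. Zellinger (2025) constructed convex losses whose divergences have an increasing weight $w$, so that errors at large ratios count most. Their sample complexity was left open.

We determine it. For every nondecreasing weight, regularized empirical risk minimization in a kernel space satisfies an oracle inequality with leading constant one. With $n$ observations of $P$ and $m$ of $Q$, the remainder is essentially the $Q$-average of $\tau\,w(\beta)(\beta/n+\beta^2/m)$, where $\tau$ is the ordinary least squares leverage. The constants are universal. The ratio may be unbounded, the model may be misspecified, and no self-concordance is needed. A minimax lower bound matches the remainder. Among the power weights $w(c)=c^k$, $k>-1$, a sample size nearly linear in the maximal leverage suffices exactly when $k\ge0$.

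## 1 Introduction

Let $P\ll Q$ be probability measures. Importance weighting, anomaly detection and divergence estimation all require an estimate of $\beta=\mathrm dP/\mathrm dQ$ from samples. The common methods train a classifier to separate the two samples. Each of them minimizes a Bregman divergence
$$
B_\phi(\beta,\widehat\beta)=\int d_\phi(\beta,\widehat\beta)\,\mathrm dQ,\qquad d_\phi(a,c)=\phi(a)-\phi(c)-\phi'(c)(a-c),
$$
whose weight $w=\phi''$ says how much an error at a given value of the ratio costs (Sugiyama et al., 2012; Menon & Ong, 2016).

The classical losses have nonincreasing weights. Zellinger (2025) argued that applications often need the opposite, and derived a canonical convex loss for any prescribed weight. With Tikhonov regularization, as in the experiments of that paper, the method is as follows.

> **Algorithm 1: Density ratio estimation with a canonical loss**
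>
> **Setup:** Generator $\phi$ with convex conjugate $\phi^*$ and link $g=(\phi')^{-1}$, a kernel space $\mathcal H$, and $\lambda\ge0$.
>
> **Input:** Independent samples $x_1,\dots,x_n\sim P$ and $x_1',\dots,x_m'\sim Q$.
>
> **Step 1:** Find a minimizer $\widehat f\in\mathcal H$ of
> $$\widehat{\mathcal R}(f)=\frac1m\sum_{j=1}^m\phi^*(f(x'_j))-\frac1n\sum_{i=1}^nf(x_i)+\lambda\|f\|_{\mathcal H}^2 .$$
> **Step 2:** Return $\widehat\beta=g\circ\widehat f$.

That paper closes by asking how many observations its new methods need. The available theory does not apply, because the curvature of $\phi^*$ vanishes at large scores and can be infinite at zero. Replacing the curvature by its worst value requires a bounded ratio. It also charges every point of the space for the largest value of that ratio.

We show that each point pays only for the ratio at that point. For example, take $w(c)=c^k$ with $k\ge0$, a model with leverage at most $\kappa$, and $N=\min(n,m)\gtrsim\kappa\log^4N$. Then the excess error is of order
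$$
\frac{\kappa}{N}\int\beta^{k+2}\,\mathrm dQ .
$$
This integral must be finite for a bounded estimate to have finite error at all. No other assumption on $\beta$ is made.

Our contributions are:

- **Upper bound (Theorem 1).** We prove an oracle inequality for Algorithm 1 that holds for all nondecreasing weights, with constants independent of the weight.
- **Lower bounds (Theorems 2 and 3).** No estimator improves on the remainder. For decreasing power weights, every estimator needs polynomially more data.
- **Polynomial and exponential weights (Section 5).** We obtain explicit sample sizes and the classical kernel rates, also for unbounded ratios.

## 2 Related Work

The correspondence between losses and divergences is due to Sugiyama et al. (2012) and Menon & Ong (2016), the latter building on Reid & Williamson (2010). Zellinger (2025) proved its converse and proposed the following two families.

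**Example 1.**

- *Polynomial weights* $w(c)=c^k$, $k\ge0$. For $y\ge0$,
$$g(y)=((k+1)y)^{1/(k+1)},\qquad \phi^*(y)=\frac{((k+1)y)^{(k+2)/(k+1)}}{k+2}.$$
The case $k=0$ is the least squares method KuLSIF.
- *The exponential weight* (EW) $w(c)=e^{2c}$. For $y\ge0$,
$$g(y)=\tfrac12\log(1+2y),\qquad \phi^*(y)=\tfrac14\big[(1+2y)\log(1+2y)-2y\big].$$

We have shifted the EW score by $1/2$, so that score zero means ratio zero. Both losses are extended symmetrically to negative scores.

Rates for KuLSIF were proved by Kanamori et al. (2012) and Gizewski et al. (2022). Zellinger et al. (2023) and Gruber et al. (2024) treat generalized self-concordant losses, following Marteau-Ferey et al. (2019). That property fails for the losses in Example 1, except for KuLSIF. Liu et al. (2026) handle unbounded ratios by estimating a bounded relative ratio and truncating. Holzmann & Meister (2026) obtain minimax rates in squared error for local polynomial estimators. We know of no finite-sample bound for Algorithm 1 with a general increasing weight.

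The closest techniques come from the sampling of subspaces of $L^p$. Our covering argument follows Bourgain et al. (1989). Contraction followed by a projection of the random signs appears for $L^1$ in Talagrand (1990) and Cohen & Peng (2015). Musco et al. (2022) show that $\widetilde O(d/\varepsilon)$ actively chosen rows suffice for $d$-dimensional $\ell_p$ regression with $1<p<2$. This is the nearest analogue of our result for polynomial weights. Jambulapati et al. (2024) sparsify general subquadratic losses with $\widetilde O(d/\varepsilon^2)$ suitably chosen terms.

Our use of one-sided deviations of counts follows the margin bounds of Bartlett (1998) and the small-ball method of Mendelson (2015).

## 3 Notation and Problem

We write $Qf=\int f\,\mathrm dQ$, denote the empirical measures by $P_n$ and $Q_m$, and assume $N=\min(n,m)\ge3$. Unless stated otherwise, $C$ and $c_0$ are positive universal constants, and $C$ may change between occurrences.

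**Assumption 1.** The weight $w:[0,\infty)\to[0,\infty)$ is nondecreasing, positive on $(0,\infty)$, and scaled so that $w(1)\ge1$.

No continuity or growth condition is imposed. Put $\phi'(c)=\int_0^cw(|u|)\,\mathrm du$ and $\phi(0)=0$. Then $g=(\phi')^{-1}$ is odd, increasing, and concave on $[0,\infty)$, and $\phi^*(y)=\int_0^yg$. Replacing $\widehat\beta$ by its positive part can only decrease $B_\phi(\beta,\widehat\beta)$.

Let $\mathcal H$ be a separable reproducing kernel Hilbert space with a bounded measurable kernel. Define
$$
\|f\|_\lambda^2=Qf^2+\lambda\|f\|_{\mathcal H}^2,\qquad \tau(x)=\sup_{\|f\|_\lambda\le1}f(x)^2,\qquad \kappa=\max\{1,\sup_x\tau(x)\}.
$$
The *leverage* $\tau$ depends neither on $P$ nor on the loss. Its mean $Q\tau$ is the usual effective dimension. For a kernel bounded by one we have $\tau\le1/\lambda$. For $\lambda=0$ we assume $\kappa<\infty$, which forces $\dim\mathcal H\le\kappa$. A histogram with $d$ cells of equal mass has $\kappa=d$.

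We assume $\Phi:=Q\phi(\beta)=B_\phi(\beta,0)<\infty$, since otherwise every $f\in\mathcal H$ has infinite error. Then
$$
B_\phi(\beta,g\circ f)=\Phi+Q\phi^*(f)-Pf .
$$
Algorithm 1 therefore aims at
$$
\mathcal A(\lambda)=\min_{f\in\mathcal H}\big\{B_\phi(\beta,g\circ f)+\lambda\|f\|_{\mathcal H}^2\big\}.
$$
This objective is continuous, coercive and strictly convex. We denote its minimizer by $f_\lambda$ and put $\beta_\lambda=g\circ f_\lambda$. We study the following question:

*How many observations does Algorithm 1 need to come close to $\mathcal A(\lambda)$, and can any estimator do with fewer?*

## 4 Sample Complexity for Increasing Weights

The following theorem is proved in Appendices B.1–B.3.

**Theorem 1.** *Let Assumption 1 hold, let $\delta,\theta\in(0,1]$, and put $b=\max\{1,\beta,|\beta_\lambda|\}$. Suppose that*
$$
N\ge C(\delta\theta)^{-2}\kappa\log^2N. \tag{1}
$$
*Then, with probability at least $1-\delta$, Step 1 of Algorithm 1 has a solution, and every solution satisfies*
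$$
B_\phi(\beta,\widehat\beta)+\lambda\|\widehat f\|_{\mathcal H}^2\le\mathcal A(\lambda)+C\delta^{-2}\mathcal E,
$$
*where*
$$
\mathcal E=Q\left[\Big(\tau+\frac{\kappa^2\log^4N}{N}\Big)\;w\big((1+\theta)b\big)\;\Big(\frac bn+\frac{b^2}m\Big)\right]. \tag{2}
$$

Once $N\ge\kappa\log^4N$, the first factor in (2) is at most $2\kappa$, so the bound contains no logarithm. If $\lambda=0$ and $\phi'(\beta)\in\mathcal H$, then $\mathcal A(0)=0$ and $b=\max\{1,\beta\}$.

**Remark 1 (on novelty).** A general model carries noise from points with a large ratio to distant points with a small ratio, and back. The new content of Theorem 1 is that this costs only a constant factor: (2) has the form one would compute cell by cell for a histogram.

Monotonicity of $w$ is used twice. First, the weight and the noise level increase together, which controls the transfer of noise (Lemma 2). Second, the link is concave, which controls overshooting at points outside the sample (Lemma 5). No Hessian is used, and the risk need not have one.

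The next theorem shows that the histogram expression is a lower bound for all estimators, at essentially every profile of ratio values.

**Theorem 2.** *Let Assumption 1 hold. Let $(p_j)$ and $(q_j)$ be probability vectors of length $d$ with $mq_j\ge1$, and with $np_j\ge1$ unless $p_j=0$. Put $c_j=p_j/q_j$. For every estimator there are measures $P\ll Q$ on $\{1,\dots,d\}\times\{\pm1\}$ with*
$$
\Big|P(j,\pm1)-\frac{p_j}2\Big|\le\frac1{20}\sqrt{\frac{p_j}n},\qquad \Big|Q(j,\pm1)-\frac{q_j}2\Big|\le\frac1{20}\sqrt{\frac{q_j}m},
$$
*such that, with probability at least $1/3$,*
$$
B_\phi(\beta,\widehat\beta)\ge c_0\sum_{j=1}^dw(c_j)\Big(\frac{c_j}n+\frac{c_j^2}m\Big).
$$

**Remark 2.** Let $\mathcal H$ contain all functions on this space and let $\lambda=0$. At the unperturbed measures, the sum in Theorem 2 equals $\frac12Q[\tau\,w(\beta)(\beta/n+\beta^2/m)]$. The leading term of (2) differs from it in two ways: ratios below one are rounded up, and the argument of $w$ is dilated by $1+\theta$.

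For equal $q_j$ and the weights of Example 1, both changes cost only a constant factor. For the rounding this follows from Jensen's inequality and $Q\beta=1$. For the dilation, take $\theta=1/(k+1)$ or $\theta=1/\|\beta\|_\infty$, respectively. So Algorithm 1 is minimax optimal up to a constant near each such profile, as soon as (1) holds and $N\ge\kappa\log^4N$.

Monotonicity cannot be dropped, even if Algorithm 1 is replaced by another method.

**Theorem 3.** *Let $w(c)=c^k$ with $-1<k<0$, and let $\lambda=0$. There are $a_k,\varepsilon_k>0$, depending only on $k$, with the following property. Let $K\ge1$, let $n$ be arbitrary, and let*
$$
1\le m\le a_kK^{\frac{k+2}{2k+2}}.
$$
*For every estimator there are a one-dimensional model $\mathcal H$ and measures $P\ll Q$ with $\kappa\le K$ such that $B_\phi(\beta,\widehat\beta)\ge\mathcal A(0)+\varepsilon_k\Phi$ with probability at least $1/3$.*

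The exponent exceeds one, and it tends to infinity as $w$ approaches the Kullback–Leibler weight $1/c$. Together with Corollary 1 below, this places KuLSIF exactly at the boundary of nearly linear sample complexity. Theorems 2 and 3 are proved in Appendix B.4.

## 5 Polynomial and Exponential Weights

We first measure the excess error relative to $\Phi$, the error of the zero estimate. Both corollaries of this section are proved in Appendix B.5.

**Corollary 1.** *For $w(c)=c^k$, $k\ge0$, put $s=k+1$. For EW, assume $\beta\le B$ and put $s=B+\log\kappa$. If*
$$
N\ge C\delta^{-2}\kappa\Big(\frac{s^2}{\varepsilon}+s^2\log^2N+\log^4N\Big),
$$
*then $B_\phi(\beta,\widehat\beta)\le\mathcal A(\lambda)+\varepsilon\Phi$ with probability at least $1-\delta$. For EW with $\lambda=0$ and $\phi'(\beta)\in\mathcal H$, one may take $s=B$.*

For polynomial weights, the leading term $\kappa(k+1)^2/\varepsilon$ is optimal in all three parameters, by Theorem 2 with $p_j=q_j=1/d$. For EW, spreading $P$ over $d/B$ of the cells shows that $m\gtrsim\kappa B^2/\varepsilon$ is necessary.

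The distinction between an average and a supremum matters here. If $P$ sits on one of $d$ equal cells, then $\|\beta\|_\infty^{k+2}=d\cdot Q\beta^{k+2}$. A bound through the supremum would ask for order $d^2$ observations, whereas nearly $d$ suffice.

For polynomial weights, Corollary 1 also gives consistency under the sole condition $\Phi<\infty$. It suffices that $\mathcal H$ is dense in $L^{(k+2)/(k+1)}(Q)$, that $\lambda\to0$, and that $N\lambda/\log^4N\to\infty$.

For rates, let $L$ be the integral operator of the kernel on $L^2(Q)$.

**Corollary 2.** *Let $w$ be a weight of Example 1. Suppose that $\kappa=O(\lambda^{-1/\alpha})$ as $\lambda\to0$ for some $\alpha\ge1$, and that $\phi'(\beta)=L^rh$ for some $h\in L^2(Q)$ and $0<r\le1$. If $r<1/2$ and $w(0)=0$, suppose also that $\inf\beta>0$. Then $\lambda=N^{-\alpha/(2r\alpha+1)}$ gives*
$$
B_\phi(\beta,\widehat\beta)=O_{\mathbb P}\big(N^{-\frac{2r\alpha}{2r\alpha+1}}\big).
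$$

These are the familiar exponents of kernel least squares. For instance, let $Q$ be uniform on the $d$-dimensional torus, and let $\mathcal H$ be the Sobolev space of order $t_0>d/2$. If $\phi'(\beta)$ has Sobolev smoothness $t\in(0,2t_0]$, the rate is $N^{-2t/(2t+d)}$. For $t\le d/2$ this includes unbounded ratios, with no truncation and no logarithmic loss.

## 6 Conclusion and Future Work

For canonical losses with increasing weights, the estimation error of a kernel model is bounded by the expression that governs a histogram with the same leverage. That expression is also a lower bound for all estimators. This settles the sample complexity of the losses of Zellinger (2025), and it separates them from the decreasing power weights.

We have not optimized the dependence on $\delta$ or the logarithms in the minimal sample size. The parameter $\lambda$ in Corollary 2 is chosen with knowledge of $r$ and $\alpha$. Extending the local form of (2) to models that are not linear spaces remains open.

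# Appendix

## A Auxiliaries

### A.1 Probabilistic Tools

Throughout, $\epsilon_i$ and $\epsilon_j'$ are independent uniform signs. Besides the inequalities of Hoeffding, Bernstein and Pinsker, we use four standard facts (Ledoux & Talagrand, 1991, Chapters 2–4 and 6).

- **Symmetrization.** For independent $X_i$ and integrable functions $F_{i,t}$,
$$\mathbb E\sup_t\sum_i\big(F_{i,t}(X_i)-\mathbb EF_{i,t}(X_i)\big)\le2\,\mathbb E\sup_t\sum_i\epsilon_iF_{i,t}(X_i).$$
- **Contraction.** For a bounded set $V$ of vectors and $1$-Lipschitz functions $h_i$,
$$\mathbb E\sup_{z\in V}\sum_i\epsilon_ih_i(z_i)\le\mathbb E\sup_{z\in V}\sum_i\epsilon_iz_i.$$
- **Lévy's inequality.** Partial sums $S_1,\dots,S_l$ of independent symmetric variables satisfy $\mathbb P(\max_i|S_i|>t)\le2\,\mathbb P(|S_l|>t)$.
- **Dual Sudakov inequality.** Let $|\cdot|_*$ be a seminorm on a finite-dimensional Euclidean space, and let $G$ be a standard Gaussian vector there. A subset of a Euclidean ball of radius $R$ whose pairwise $|\cdot|_*$-distances exceed $a$ has log-cardinality at most $CR^2(\mathbb E|G|_*)^2/a^2$.

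### A.2 Elementary Inequalities

Under Assumption 1, the function $g(u)/u$ is nonincreasing on $(0,\infty)$. Also $g(u)\le1+u$ for $u\ge0$, because $\phi'(c)\ge c-1$ for $c\ge0$.

**Lemma 1.** *Fix $y\in\mathbb R$ and $b\ge|g(y)|$, and let $D(t)=\phi^*(y+t)-\phi^*(y)-g(y)t$. For all real $t,z$ and all $u>0$:*

*(a) $|zt|\le D(t)+\frac12z^2w(b+|z|)$.*

*(b) If $g(|t|)\ge8b$, then $|t|g(|t|)\le5D(t)$.*

*(c) $u\,g(u)\min\{|t|/u,\,t^2/u^2\}\le|t|g(|t|)$.*

*Proof.* (a) Put $c=g(y)$. Subtract the identity $cy=\phi(c)+\phi^*(y)$ from the inequality $(c+z)(y+t)\le\phi(c+z)+\phi^*(y+t)$. This gives $zt\le D(t)+d_\phi(c+z,c)$. The last term is at most $\frac12z^2w(b+|z|)$. Apply this to $\pm z$.

(b) Concavity gives $g(|t|/8)\ge b$, so $|y|\le|t|/8$. It also gives $\phi^*(u)\ge ug(u)/2$. Since $\phi^*(y)\le b|y|$,
$$
D(t)\ge\phi^*(\tfrac78|t|)-b|y|-b|t|\ge\big(\tfrac{49}{128}-\tfrac1{64}-\tfrac18\big)|t|g(|t|)\ge\tfrac15|t|g(|t|).
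$$

(c) For $|t|\ge u$, use $g(u)\le g(|t|)$. For $0<|t|\le u$, use $g(u)/u\le g(|t|)/|t|$. ∎

Every $f\in\mathcal H$ satisfies $\|f\|_\infty^2\le\kappa(\|f\|_\infty Q|f|+\lambda\|f\|^2_{\mathcal H})$. Hence
$$
\|f\|_\infty\le\kappa\,Q|f|+\sqrt{\kappa\lambda}\,\|f\|_{\mathcal H}. \tag{3}
$$

Define
$$
\Gamma(f)=Q\min\{|f|,f^2\}+\lambda\|f\|_{\mathcal H}^2.
$$
Then $\Gamma(2f)\le4\Gamma(f)$ and $\Gamma(f-f')\le4\Gamma(f)+4\Gamma(f')$. If $\|f\|_\infty\ge1$, then $\|f\|_\lambda^2\le\|f\|_\infty\Gamma(f)$, and therefore
$$
\|f\|_\infty\ge1\quad\Longrightarrow\quad\|f\|_\infty\le\kappa\,\Gamma(f). \tag{4}
$$

## B Proofs of Novel Results

In Appendices B.1–B.3 we may assume $\mathcal E<\infty$. Abbreviate
$$
\omega=w((1+\theta)b),\qquad v=\frac bn+\frac{b^2}m .
$$
Both are nondecreasing functions of $b$. Moreover $\omega\ge1$ and $v\le2b^2/N$.

Let $D_x$ be the function of Lemma 1 with $y=f_\lambda(x)$, and write $D(\Delta)$ for $x\mapsto D_x(\Delta(x))$. Optimality of $f_\lambda$ means
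$$
Q(\beta_\lambda\Delta)-P\Delta+2\lambda\langle f_\lambda,\Delta\rangle_{\mathcal H}=0\qquad\text{for all }\Delta\in\mathcal H. \tag{5}
$$
Consequently, the regularized error of $f_\lambda+\Delta$ exceeds $\mathcal A(\lambda)$ by exactly
$$
\mathcal D(\Delta):=QD(\Delta)+\lambda\|\Delta\|_{\mathcal H}^2 .
$$

We split $D_x=\widetilde D_x+O_x$, where
$$
O_x(t)=\int_0^{|f_\lambda(x)+t|}\big(g(u)-32b(x)\big)_+\,\mathrm du
$$
is the cost of overshooting. The derivative of $\widetilde D_x$ equals $g(f_\lambda(x)+t)$ clipped to $[-32b(x),32b(x)]$, minus $\beta_\lambda(x)$. Thus $\widetilde D_x$ is $33b(x)$-Lipschitz and $\widetilde D_x(0)=0$. Appendix B.1 controls $\widetilde D$, and Appendix B.2 controls $O$.

### B.1 Key Lemma on the Transfer of Noise

Let $\chi$ be the reproducing kernel of $\mathcal H$ for the inner product of $\|\cdot\|_\lambda$. Then
$$
\chi(x,x)=\tau(x),\qquad|\chi(x,x')|\le\kappa,\qquad Q\chi(x,\cdot)^2\le\tau(x).
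$$
Define the random function
$$
\xi=\frac1n\sum_{i=1}^n\epsilon_i\,\chi(\cdot,x_i)+\frac1m\sum_{j=1}^m\epsilon_j'\,b(x_j')\,\chi(\cdot,x_j').
$$

**Lemma 2.** *Let $T\ge1$, $\rho=T^2\mathcal E$ and $N\ge CT^2\theta^{-2}\kappa\log N$. Then*
$$
\mathbb E\sup_{\mathcal D(\Delta)\le\rho}\langle\xi,\Delta\rangle_\lambda\le5\rho/T .
$$

*Proof.* Since $\beta\le b$,
$$
\mathbb E\,\xi(x)^2\le Q\big[\chi(x,\cdot)^2v\big],\qquad\mathbb E\|\xi\|_\lambda^2\le Q(\tau v)\le\mathcal E. \tag{6}
$$

*Step 1: good points.* Order the $n+m$ observations so that their values $b_1\le\dots\le b_{n+m}$ of $b$ increase. For fixed $x$, write $\xi(x)=\sum_i\epsilon_ia_ib_i$. Here $a_i=\chi(x,z)/(nb(z))$ for an observation $z$ of $P$, and $a_i=\chi(x,z)/m$ for an observation $z$ of $Q$. Thus $|a_i|\le\kappa/N$ and $\mathbb E\sum_ia_i^2\le2\kappa/N$.

Call $x$ *good* if all partial sums $\sum_{i\le l}\epsilon_ia_i$ have modulus at most $\theta/(4T)$, and *bad* otherwise. Apply Lévy's inequality conditionally on the data. Then apply Bernstein's inequality to the full sum, which does not depend on the ordering. For each $x$ this gives
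$$
\mathbb P(x\text{ is bad})\le4\exp\Big(-\frac{\theta^2N}{80T^2\kappa}\Big)\le N^{-8}.
$$
For good $x$, summation by parts yields
$$
\Big|\sum_{i\le l}\epsilon_ia_ib_i\Big|\le\frac{\theta\,b_l}{2T}\qquad\text{for all }l. \tag{7}
$$

*Step 2: the contribution of good points.* For $s\ge0$, let $\xi_s$ be the part of $\xi$ coming from observations with $\omega>s$. The remaining observations form an initial segment of the ordering.

Let $x$ be good, and suppose that $\omega(x)\le s<w(b(x)+T|\xi(x)|)$. Let $u$ be the largest value of $b$ among $x$ and the observations of that initial segment. Then $w((1+\theta)u)\le s$. Monotonicity of $w$ forces $b(x)+T|\xi(x)|>(1+\theta)u$, so $T|\xi(x)|>\theta u$. By (7), $|\xi(x)-\xi_s(x)|\le\theta u/(2T)$. Hence $|\xi(x)|\le2|\xi_s(x)|$.

Integrating over $s$, we obtain at every good point
$$
\xi^2\,w(b+T|\xi|)\le\xi^2\omega+4\int_0^\infty\xi_s^2\,\mathrm ds. \tag{8}
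$$

Because $\omega$ and $v$ increase together, $\omega(x)v(x')\le(\omega v)(x)+(\omega v)(x')$. By (6),
$$
\mathbb E\,Q(\xi^2\omega)\le\iint\omega(x)v(x')\chi(x,x')^2\,\mathrm dQ(x)\,\mathrm dQ(x')\le2Q(\tau\omega v).
$$
As in (6), $\mathbb E\,Q\xi_s^2\le Q(\tau v\mathbf 1_{\omega>s})$, and the right side integrates over $s$ to $Q(\tau v\omega)$. So the right side of (8) has expected $Q$-integral at most $6\mathcal E$.

Now use Lemma 1(a) with $z=T\xi$, together with
$$
\lambda\langle\xi,\Delta\rangle_{\mathcal H}\le\frac\lambda T\|\Delta\|^2_{\mathcal H}+\frac T4\|\xi\|_\lambda^2 .
$$
This gives
$$
\mathbb E\sup_{\mathcal D(\Delta)\le\rho}\Big\{Q(\xi\Delta\mathbf 1_{\rm good})+\lambda\langle\xi,\Delta\rangle_{\mathcal H}\Big\}\le\frac\rho T+3T\mathcal E+\frac{T\mathcal E}4=\frac{17\rho}{4T}. \tag{9}
$$

*Step 3: the contribution of bad points.* Put $\sigma^2=\kappa Qv$ and $\mathcal E'=\kappa Q(\omega v)$. By (2), $\sigma^2\le\mathcal E'\le N\mathcal E\le N\rho$. Distinguishing the cases $\sigma\le\theta b$ and $\sigma>\theta b$ gives
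$$
w(b+\sigma)\le\omega+w\big((1+\theta)\sigma/\theta\big).
$$

Chebyshev's association inequality gives $\sigma^2Q\omega\le\mathcal E'$. On the set $\{\theta b<\sigma\}$ we have $\kappa v\le2\kappa\sigma^2/(N\theta^2)\le\sigma^2/2$. Hence $\kappa Q(v\mathbf 1_{\theta b\ge\sigma})\ge\sigma^2/2$, which implies $\sigma^2w((1+\theta)\sigma/\theta)\le2\mathcal E'$. Altogether, $\sigma^2Qw(b+\sigma)\le3N\rho$.

Let $\mathcal D(\Delta)\le\rho$. Lemma 1(a) with $z=\sigma$ gives $\sigma Q|\Delta|\le\rho+\frac32N\rho$. By (3) and $\kappa\le N$, it follows that $\sigma\|\Delta\|_\infty\le4N^2\rho$.

The Cauchy–Schwarz inequality and (6) give $\mathbb E\,Q(|\xi|\mathbf 1_{\rm bad})\le\sigma N^{-4}$. The bad points therefore add at most $4\rho/N^2\le\rho/(2T)$ to (9). ∎

### B.2 Overshooting Outside the Sample

In this subsection we assume (1). In particular, $m\ge\kappa$.

**Lemma 3.** *Let $\gamma\ge1/\kappa$, and let $S$ be a set of at most $2m$ points. Then $\mathcal K=\{f:\Gamma(f)\le\gamma\}$ has a $\frac14$-net for the maximum norm on $S$ whose log-cardinality is at most $C\kappa\gamma\log m$.*

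*Proof.* Let $l=\lceil\log_2(8m)\rceil$ and $\nu=Q+\sum_{x\in S}\delta_x$, and put $|f|_*=\|f\|_{L^l(\nu)}$. This seminorm dominates the maximum norm on $S$, and $|f|_*\le2\|f\|_\infty$. By (4), the $|\cdot|_*$-diameter of $\mathcal K$ is at most $4\kappa\gamma$.

Let $G$ be a standard Gaussian vector in any finite-dimensional subspace of $(\mathcal H,\|\cdot\|_\lambda)$. Each $G(x)$ has variance at most $\kappa$, so $\mathbb E|G|_*\le2\sqrt{l\kappa}$.

Let $\frac14\le a\le4\kappa\gamma$, and let $h$ be a difference of two elements of $\mathcal K$ with $|h|_*\le2a$. Then $\Gamma(h)\le8\gamma$. Splitting at $|h|=4a$ gives
$$
\|h\|_\lambda^2\le4a\,\Gamma(h)+(4a)^{2-l}(2a)^l\le32a\gamma+16a^22^{-l}\le40a\gamma .
$$

Let $M(a)$ be the largest size of a subset of $\mathcal K$ with pairwise $|\cdot|_*$-distances above $a$. A maximal $2a$-separated set covers $\mathcal K$ by balls of radius $2a$. Applying the dual Sudakov inequality within each ball gives
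$$
\log M(a)\le\log M(2a)+Cl\kappa\gamma/a .
$$
Sum over $a=\frac14,\frac12,1,\dots$, and use $M(a)=1$ for $a\ge4\kappa\gamma$. ∎

**Lemma 4.** *With probability at least $1-1/m$, all $f\in\mathcal H$ and $t>0$ satisfy*
$$
Q(|f|>1,\ b\le t)\le4\,Q_m(|f|>\tfrac12,\ b\le t)+\eta\,\Gamma(f),\qquad\eta=\frac{C_1\kappa\log m}m,
$$
*where $C_1$ is a universal constant.*

*Proof.* Denote the two sets by $A\subset A'$. By (4), $A$ is empty unless $\Gamma(f)\ge1/\kappa$. Fix $j\ge1$, and consider the functions with $2^{j-1}\le\kappa\Gamma(f)<2^j$. A violation implies
$$
Q(A)>4Q_m(A')+a_j,\qquad a_j=C_12^{j-1}\frac{\log m}m .
$$

Let $Q_m'$ be the empirical measure of an independent second sample. Since $ma_j\ge8$, Chebyshev's inequality gives $Q'_m(A)\ge Q(A)/2$ with probability at least $1/2$. The probability of a violation is thus at most twice the probability that some such pair $(f,t)$ satisfies $Q_m'(A)>2Q_m(A')+a_j/2$.

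Condition on the $m$ unordered pairs of observations, whose members are assigned to the two samples by fair coins. Take the net of Lemma 3 on these $2m$ points, with $\gamma=2^j/\kappa$. If $f_1$ is a net element within $\frac14$ of $f$, then on these points the set $\{|f_1|>\frac34,\ b\le t\}$ lies between $A$ and $A'$. There are at most $(2m+1)\exp(C2^j\log m)$ such sets.

Fix one of them, and let $Y$ and $Y'$ be its counts in the two samples. The sum $Y+Y'$ does not depend on the coins. The inequality $Y'>2Y+ma_j/2$ implies both $Y+Y'>ma_j/2$ and $Y'-Y>(Y+Y')/3$. The difference $Y'-Y$ is a sum of at most $Y+Y'$ independent signs. By Hoeffding's inequality, the event has probability at most $\exp(-ma_j/36)$.

For large $C_1$, a union bound over the sets and over $j$ completes the proof. ∎

Lemma 4 holds for all multiples of $f$ at once. We now integrate it over the scales.

**Lemma 5.** *On the event of Lemma 4, every $\Delta\in\mathcal H$ satisfies*
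$$
QO(\Delta)\le320\,Q_mD(\Delta)+\tfrac14\mathcal D(\Delta)+C\mathcal E .
$$

*Proof.* Put $M=\|\Delta\|_\infty$ and $\Theta=Q[|\Delta|g(|\Delta|)]+\lambda\|\Delta\|^2_{\mathcal H}$.

Suppose that $g(u)\ge32b(x)$. Then $u\ge31$. Also $g(u/32)\ge b(x)$ by concavity, so $|f_\lambda(x)|\le u/32$. If moreover $u<|f_\lambda(x)+\Delta(x)|$, then $|\Delta(x)|>u/2$. Hence $QO(\Delta)=0$ unless $M\ge1$, and in that case
$$
Q O(\Delta)\le\int_1^{2M}g(u)\;Q\big(|\Delta|>u/2,\ b\le g(u)/32\big)\,\mathrm du. \tag{10}
$$

For $u\ge1$, Lemma 1(c) and $g(u)\le2u$ give
$$
u\,g(u)\,\Gamma(\Delta/u)\le2\Theta. \tag{11}
$$
Taking $u=M$ and using (4) yields $Mg(M)\le2\kappa\Theta$. So the range $u\le M/m$ contributes at most $2\kappa\Theta/m$ to (10).

On the remaining range, apply Lemma 4 to $f=2\Delta/u$ and $t=g(u)/32$. By (11), the terms containing $\Gamma$ contribute at most
$$
8\eta\Theta\int_{M/m}^{2M}\frac{\mathrm du}u=8\eta\Theta\log(2m).
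$$
For the empirical terms, concavity and Lemma 1(b) give, pointwise,
$$
\int_0^{4|\Delta|}g(u)\,\mathbf 1_{g(u)\ge32b}\,\mathrm du\le16|\Delta|g(|\Delta|)\,\mathbf 1_{g(|\Delta|)\ge8b}\le80D(\Delta).
$$
Lemma 1(b) also gives $\Theta\le5\mathcal D(\Delta)+8Q(b|\Delta|)$. With $\eta'=C\kappa\log^2m/m$, we conclude that
$$
QO(\Delta)\le320\,Q_mD(\Delta)+\eta'\mathcal D(\Delta)+\eta'Q(b|\Delta|).
$$

The functions $\log^2x/x$ and $\log^4x/x$ decrease for $x\ge e^4$, and $m\ge N\ge e^4$. So (1) implies $8\eta'\le\theta$. Lemma 1(a) with $z=8\eta'b$ now gives
$$
\eta'Q(b|\Delta|)\le\tfrac18QD(\Delta)+4\eta'^2Q(b^2\omega).
$$
The last term is at most $C(\kappa^2\log^4N/N)\,Q(\omega b^2/m)\le C\mathcal E$. Since $\eta'\le\frac18$, the lemma follows. ∎

### B.3 The Oracle Inequality

*Proof of Theorem 1.* Let $T=C_2/\delta$ for a large universal constant $C_2$. Put $\rho=T^2\mathcal E$ and $\mathcal B=\{\Delta:\mathcal D(\Delta)\le\rho\}$. Condition (1) implies the hypothesis of Lemma 2. Define the nonnegative variables
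$$
Z_1=\sup_{\Delta\in\mathcal B}\big\{(P_n-P)\Delta-(Q_m-Q)(\beta_\lambda\Delta)\big\},\qquad Z_2=\sup_{\Delta\in\mathcal B}(Q-Q_m)\widetilde D(\Delta).
$$

By the reproducing property,
$$
\langle\xi,\Delta\rangle_\lambda=\frac1n\sum_i\epsilon_i\Delta(x_i)+\frac1m\sum_j\epsilon'_jb(x'_j)\Delta(x'_j).
$$
Recall that $|\beta_\lambda|\le b$ and that $\widetilde D_x$ is $33b(x)$-Lipschitz. Symmetrization, contraction and Lemma 2 therefore give
$$
\mathbb EZ_1\le10\rho/T,\qquad\mathbb EZ_2\le330\rho/T .
$$
By Markov's inequality, $321Z_1+Z_2<\rho/2$ with probability at least $1-\delta/2$. Intersect this event with that of Lemma 4, which fails with probability at most $1/m\le\delta/2$.

On the intersection, suppose that some $f$ satisfies $\widehat{\mathcal R}(f)\le\widehat{\mathcal R}(f_\lambda)$ and $\mathcal D(f-f_\lambda)>\rho$. By convexity and continuity, the segment from $f_\lambda$ to $f$ contains a point $f_\lambda+\Delta$ with $\mathcal D(\Delta)=\rho$ and $\widehat{\mathcal R}(f_\lambda+\Delta)\le\widehat{\mathcal R}(f_\lambda)$. Expanding the last inequality and subtracting (5) gives
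$$
Q_mD(\Delta)+\lambda\|\Delta\|^2_{\mathcal H}\le Z_1 .
$$
Using $\widetilde D\le D$ and Lemma 5, we obtain
$$
\rho=Q\widetilde D(\Delta)+\lambda\|\Delta\|_{\mathcal H}^2+QO(\Delta)\le Z_2+321Z_1+\frac\rho4+C\mathcal E<\rho,
$$
because $C\mathcal E=C\rho/T^2\le\rho/4$. This is a contradiction.

So the sublevel set $\{\widehat{\mathcal R}\le\widehat{\mathcal R}(f_\lambda)\}$ lies in $f_\lambda+\mathcal B$. It is bounded, closed and convex, so a minimizer exists. Every minimizer satisfies $\mathcal D(\widehat f-f_\lambda)\le C_2^2\delta^{-2}\mathcal E$. ∎

### B.4 Lower Bounds

*Proof of Theorem 2.* We use Assouad's method with two families indexed by $\sigma\in\{\pm1\}^d$.

- In the first, $Q(j,y)=q_j/2$ and $P(j,y)=p_j(1+\sigma_jye_j)/2$, where $e_j=(100np_j)^{-1/2}$. Indices with $p_j=0$ are left unperturbed and ignored below.
- In the second, $P(j,y)=p_j/2$ and $Q(j,y)=q_j(1+\sigma_jye_j)/2$, where $e_j=(100mq_j)^{-1/2}$.

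In both cases $e_j\le0.1$, so $e_j\log\frac{1+e_j}{1-e_j}\le2.1e_j^2$. Flipping one sign thus changes the law of the data by a Kullback–Leibler divergence of at most $0.021$. By Pinsker's inequality, under the uniform prior every estimate of $\sigma_j$ is wrong with probability at least $0.44$.

At the point $(j,y)$, the ratio takes one of two values $a_\pm$, depending on $\sigma_j$. Their midpoint $\bar a$ is at least $c_j$, and their half-distance is at least $c_je_j$. For every prediction $c$,
$$
d_\phi(a_+,c)+d_\phi(a_-,c)\ge\phi(a_+)+\phi(a_-)-2\phi(\bar a)\ge\tfrac12w(c_j)c_j^2e_j^2 .
$$

Decode $\sigma_j$ as the sign under which the two points $(j,\pm1)$ contribute less to $B_\phi(\beta,\widehat\beta)$. Each point has $Q$-mass at least $0.45q_j$. If the decoding is wrong, their true contribution is therefore at least
$$
W_j=\tfrac15q_jw(c_j)c_j^2e_j^2 .
$$
This equals $w(c_j)c_j/(500n)$ in the first family and $w(c_j)c_j^2/(500m)$ in the second.

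Put $W=\sum_jW_j$. The sum of $W_j$ over the wrongly decoded signs lies in $[0,W]$ and has mean at least $0.44W$. It exceeds $0.15W$ with probability at least $0.29/0.85>1/3$. Choose the family with the larger $W$, and then a value of $\sigma$ for which this probability bound holds. ∎

*Proof of Theorem 3.* Put $q=k+2\in(1,2)$ and $p=q/(q-1)$. Then $\phi(c)=\phi(1)|c|^q$, and $g$ is homogeneous of degree $p-1$.

On the space $\{0,1\}$, let $\mathcal H$ be spanned by the function with values $1$ and $\sqrt K$. Its squared $L^2(Q)$-norm is at least one for every $Q$, so $\kappa\le K$.

Put $\pi=K^{-p/2}$ and $h=K^{(p-1)/2}$, so that $\pi h^q=1$. Let
$$
Q_1(1)=\pi,\qquad Z=1-\pi+\pi h\in[1,2],\qquad\beta_1=(1,h)/Z,\qquad P=\beta_1Q_1 .
$$
The model contains $\phi'(\beta_1)$, so $\mathcal A(0)=0$ for the pair $(P,Q_1)$.

Let $Q_2(1)=\Lambda\pi$, where $\Lambda\ge4$ depends only on $k$ and satisfies $\Lambda\,d_\phi(\frac14,\frac12)\ge40\phi(1)$. Set $a_k=1/(3\Lambda)$, so that $m\Lambda\pi\le1/3$. For both pairs $(P,Q_1)$ and $(P,Q_2)$, the ratio at $0$ is at most $2$, and the point $1$ contributes at most $\phi(1)$ to $\Phi$. Hence $\mathcal A(0)\le\Phi\le5\phi(1)$.

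Write $a=h/Z$. The two ratios at $1$ are $a$ and $a/\Lambda$, and $\pi a^q\ge1/4$. There are two cases.

- If $\widehat\beta(1)\le a/2$, the error under $(P,Q_1)$ is at least $\frac14d_\phi(1,\frac12)$.
- If $\widehat\beta(1)>a/2$, the error under $(P,Q_2)$ is at least $\frac\Lambda4d_\phi(\frac14,\frac12)\ge10\phi(1)\ge\mathcal A(0)+\Phi$.

Under both pairs, the sample from $Q$ consists only of zeros with probability at least $2/3$. Given that event, $\widehat\beta$ has the same law under both pairs. One of the two cases has conditional probability at least $1/2$. The theorem follows with $\varepsilon_k=\min\{1,\,d_\phi(1,\frac12)/(20\phi(1))\}$. ∎

### B.5 Polynomial and Exponential Weights

Convexity gives $\phi(\beta)\ge\phi(\beta_\lambda)+f_\lambda(\beta-\beta_\lambda)$. Integrating and using (5) with $\Delta=f_\lambda$, we obtain
$$
Q\phi(\beta_\lambda)+2\lambda\|f_\lambda\|^2_{\mathcal H}\le\Phi .
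$$
Jensen's inequality gives $\phi(1)\le\Phi$. Therefore
$$
Q\phi(b)\le3\Phi. \tag{12}
$$

For EW we have $\Phi\ge\phi(1)>1$ and $e^{2|c|}\le C(1+\phi(c))$. Thus $Q|f_\lambda|\le C\Phi$, and (3) yields
$$
\|\beta_\lambda\|_\infty\le\tfrac12\log(C\kappa\Phi). \tag{13}
$$

Finally, whenever $N\ge\kappa\log^4N$,
$$
\mathcal E\le\frac{4\kappa}N\,Q(b^2\omega). \tag{14}
$$

*Proof of Corollary 1.* Take $\theta=1/s$. For a polynomial weight,
$$b^2\omega\le e\,b^{k+2}=e(k+1)(k+2)\phi(b).$$
For EW, (13) and $\Phi\le e^{2B}$ give $b\le Cs$, so $b^2\omega\le Cs^2e^{2b}\le Cs^2\phi(b)$. If $\beta_\lambda=\beta$, then $b\le B$, and the same holds with $s=B$.

In every case, (12) and (14) give $\mathcal E\le Cs^2\kappa\Phi/N$. Now apply Theorem 1. ∎

*Proof of Corollary 2.* In this proof, constants may depend on everything except $N$. Put $f^*=\phi'(\beta)\in L^2(Q)$. Since $\phi(\beta)\le\beta f^*\le(1+f^*)f^*$, we have $\Phi<\infty$.

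*Approximation.* If $r\ge1/2$, then $f^*\in\mathcal H$ and $\mathcal A(\lambda)\le\lambda\|f^*\|^2_{\mathcal H}$.

If $r<1/2$, then $|g(y)-g(f^*)|\le C|y-f^*|$ for all real $y$. For $w(0)>0$, this holds because $g$ is Lipschitz. Otherwise, concavity and oddness bound the secant slope by $2g(f^*)/f^*$, which is bounded because $\inf\beta>0$. Consequently,
$$
\mathcal A(\lambda)\le C\min_{f\in\mathcal H}\big\{Q(f-f^*)^2+\lambda\|f\|^2_{\mathcal H}\big\}=C\lambda\big\langle f^*,(L+\lambda)^{-1}f^*\big\rangle_{L^2(Q)}\le C\lambda^{2r}.
$$

*Estimation.* Take $\theta=1/\log N$. Since $\kappa/N=O(\lambda^{2r})$ decays polynomially, (1) and (14) hold for large $N$. We claim that $Q(b^2\omega)=O(1)$.

For polynomial weights this follows from (12). For EW, we distinguish two kinds of points.

- Where $|\beta_\lambda|\le\beta+1$, we have $b^2\omega\le Ce^{4\beta}=C(1+2f^*)^2$, which is integrable.
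- Elsewhere $b=|\beta_\lambda|$. The formula $d_\phi(a,c)=\int_a^c(u-a)w(|u|)\,\mathrm du$ gives $d_\phi(\beta,\beta_\lambda)\ge e^{2b}/(4e)$. By (13), $b\le C\log N$. So these points contribute at most $C\mathcal A(\lambda)\log^2N=o(1)$.

This proves the claim, and hence $\mathcal E=O(\lambda^{2r})$. For $r\le1/2$, Theorem 1 finishes the proof.

*The case $r>1/2$.* On the event of Theorem 1,
$$
B_\phi(\beta,\widehat\beta)+\lambda\|\widehat f\|^2_{\mathcal H}\le\lambda\|f^*\|^2_{\mathcal H}+C\lambda^{2r}.
$$
So $\widehat f$ and $f^*$ are bounded uniformly in $N$. Put $u=\widehat f-f^*$. As $w$ is bounded on bounded sets, $Qu^2\le CB_\phi(\beta,\widehat\beta)$.

For $1/2\le r\le1$ and $\mu>0$, we have $\mu^{2r-1}/(\mu+\lambda)\le\lambda^{2r-2}$. Expanding in the eigenbasis of $L$ gives
$$
|\langle f^*,u\rangle_{\mathcal H}|\le\lambda^{r-1}\|h\|_{L^2(Q)}\|u\|_\lambda .
$$
Hence $X=B_\phi(\beta,\widehat\beta)+\lambda\|u\|^2_{\mathcal H}$ satisfies
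$$
X\le C\lambda^{2r}-2\lambda\langle f^*,u\rangle_{\mathcal H}\le C\lambda^{2r}+C\lambda^r\sqrt X .
$$
It follows that $X\le C\lambda^{2r}$. ∎
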